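# Optimal Item Pricing for Combinatorial Auctions with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravin, Li, and Wang studied the sale of one item to an adversarially chosen, unknown number $n$ of i.i.d. buyers who arrive at uniformly random times. They gave a $0.549$-competitive policy and showed that not knowing $n$ lowers the optimal ratio. We determine the cost of unknown demand in combinatorial auctions with XOS buyers, where the optimal ratio for known demand is $\beta_n=1-(1-1/n)^n$.

The cost is $\Theta(1/n^2)$, although arrival times reveal $n$ only up to a relative error of order $n^{-1/2}$. A policy that posts anonymous item prices obtains a $\beta_n-O(1/n^2)$ fraction of the optimal welfare simultaneously for all $n$, and no online algorithm can improve the order of the error term. Hence the optimal ratio is exactly $1-1/e$, as for known demand, once $n$ exceeds an absolute constant. The same holds with no restriction on $n$ if each item interests at most a small constant fraction of the buyers. Our policy is also $0.55$-competitive for every demand. Both of its guarantees hold against the ex-ante relaxation and extend to matroids.

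## 1 Introduction

We consider a seller who offers many different items to a stream of buyers and wants to maximize welfare. Buyers have private values for bundles. The seller posts a price on every item and lets each buyer take a favorite bundle. Good prices depend on how many buyers will compete for the items, and the seller often does not know this number.

**Combinatorial Prophet Inequalities.** Suppose that $n$ buyers have i.i.d. XOS valuations, a class that contains the unit-demand and monotone submodular valuations. A seller who knows $n$ can set prices at which each buyer takes each item with probability at most $1/n$. This yields a fraction
$$\beta_n \overset{\text{def}}{=} 1-(1-1/n)^n = 1-\frac1e+\frac{1}{2en}+O(n^{-2})$$
of the offline optimum, which is the best possible [11].

**Unknown Demand.** In the model of Gravin, Li, and Wang [14], an adversary picks $n$ and the seller learns about it from the arrival times. They treat a single item and ask about larger markets. One would expect learning to be costly, because for most of the horizon $n$ is known only up to a relative error of order $n^{-1/2}$, and the first buyers must be served with far less information. We show that the loss can be confined to the third term of the expansion above.

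### 1.1 Our Setting

An *XOS market* consists of a finite set $M$ of items and a known distribution $\mathcal F$ of valuations. Each valuation $v$ is a maximum of nonnegative additive functions on $2^M$, called *clauses*. We assume that $\mathcal F$ has finite support and that $\mathbb E[v(M)]>0$. No constant in this paper depends on the market.

An adversary chooses $n\ge1$. The buyers have i.i.d. valuations from $\mathcal F$ and, independently, i.i.d. uniform arrival times in $[0,1]$, ordered as $t_1<\dots<t_n$. An online algorithm does not know $n$. It irrevocably gives each arriving buyer a bundle of unsold items, and $\mathsf{ALG}(n)$ denotes its expected welfare.

In a *posted-price policy*, each buyer faces item prices that do not depend on her valuation and takes a utility-maximizing bundle. As in [14], ties are broken by a lottery that the seller prescribes.

We also consider *matroid markets*. Here a buyer is an i.i.d. pair of a matroid element and a value. The served buyers must have distinct elements that form an independent set.

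**Benchmarks.** The prophet's value $\mathsf{OFF}(n)$ is the expected optimal welfare. For $R\subseteq M$ and $p\in[0,1]$, let $g_R(p)$ be the maximum of $\mathbb E[v(S)]$ over randomized rules $v\mapsto S\subseteq R$ with $\Pr[j\in S]\le p$ for every item $j$. Write $g=g_M$. The *ex-ante benchmark* is
$$\mathsf{LP}(n)\overset{\text{def}}{=} n\,g(1/n)\ \ge\ \mathsf{OFF}(n).$$
The inequality holds because the prophet's allocation to a uniformly random buyer is a feasible rule for $p=1/n$. Appendix A defines $g$ for matroid markets.

**Competitive ratios.** The competitive ratio is $\gamma_{\mathsf{OFF}}=\inf_n \mathsf{ALG}(n)/\mathsf{OFF}(n)$. We bound the ratio at each $n$ separately, which gives finer information. Guarantees against $\mathsf{OFF}$ also hold against the optimal online policy that knows $n$.

**Known Bounds.** For one item, the best worst-case ratio with unknown demand lies between $0.549$ and $0.739$ [14], compared with $0.745$ for known demand [9]. We know of no earlier guarantee in this model for XOS or matroid markets.

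### 1.2 Related Work

With a known set of buyers, the ratio $1/2$ is achievable in arbitrary order for matroids [17] and XOS auctions [12]. Ehsani et al. [10] obtained $1-1/e$ for both in random order, and Lee and Singla [18] proved the ex-ante version for matroids. Esfandiari and Hajiaghayi [11] showed that $1-1/e$ is optimal for i.i.d. XOS buyers, and note that this also follows from a construction of Udwani and Wajc. Our hard market is a two-scale version of the construction in [11].

The reduction in Section 2 uses standard tools: the ex-ante relaxation [2], supporting clauses [12], and basis exchanges [1]. See [19] for allocation with i.i.d. buyers and known $n$, and [8] for item pricing against the ex-ante benchmark.

Without arrival times, no constant ratio is possible for unknown demand [15]. Positive results assume a known prior on $n$ from a suitable class [3, 4, 13]. With arrival times, Bruss and Samuels [7] showed that ignorance of $n$ does not change the minimax value of rank-based secretary problems. Corollary 1.3 below is a statement of this kind for combinatorial auctions.

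### 1.3 Our Results

**Posted prices.** Our main result matches the known-demand ratio up to $O(1/n^2)$.

**Theorem 1.1.** *There is an absolute constant $C$ such that every XOS market and every matroid market has a posted-price policy with*
$$\mathsf{ALG}(n)\ \ge\ \max\Big\{0.55,\ \beta_n-\frac{C}{n^2}\Big\}\cdot\mathsf{LP}(n)\qquad\text{for all } n\ge1 .$$

**Separation from known demand.** The order of the error term is optimal, even for algorithms that see the valuations and allocate freely.

**Theorem 1.2.** *For every $n\ge1$ there is an XOS market in which every online algorithm has $\mathsf{ALG}(m)\le(\beta_m-10^{-3}/m^2)\,\mathsf{OFF}(m)$ for some $m\in\{n,60n^2\}$.*

**The exact ratio.** Call an XOS market *$\delta$-sparse* if $\Pr[v(\{j\})>0]\le\delta$ for every item $j$. This describes a store in which any given product interests few visitors.

**Corollary 1.3.** *There are absolute constants $n_0$ and $\delta>0$ such that the optimal competitive ratio with unknown demand is exactly $1-1/e$ in each of the following cases:*

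1. *arbitrary XOS markets and demands $n\ge n_0$;*
2. *$\delta$-sparse XOS markets and all demands $n\ge1$.*

Our constants $C$, $n_0$ and $1/\delta$ are large, and we do not optimize them. With no restriction on either the market or the demand, we prove only that the optimal ratio lies in $[0.55,\,1-1/e]$.

## 2 Pricing by Rates

In this section we reduce the problem to choosing one number per buyer. Let $R$ be the set of unsold items. The value $g_R(p)$ is the optimum of a finite linear program. Use the optimal dual variables of the constraints $\Pr[j\in S]\le p$ as item prices. By complementary slackness, an optimal rule assigns only utility-maximizing bundles, so it can serve as the tie-breaking lottery. We call this *selling at rate $p$*. For one item it is a quantile threshold, as in [14].

A *rate rule* sells to the $k$-th buyer at a rate $p_k=p(k,t_k)$. Define
$$S_k=\prod_{l\le k}(1-p_l),\qquad V=\sum_{k=1}^n S_{k-1}\,g(p_k).$$

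**Lemma 2.1.** *In XOS and matroid markets, every rate rule satisfies $\mathsf{ALG}(n)\ge\mathbb E[V]$.*

*Proof.* We treat XOS markets here and matroids in Appendix A. Fix the arrival times and an index $k$. Each item belongs to the set $R$ left for buyer $k$ with probability at least $S_{k-1}$.

Take an optimal rule $v\mapsto S$ for $g(p_k)$, and let $w^{v,S}$ be a clause attaining $v(S)$. Put $c_j=\mathbb E\big[w^{v,S}_j\,\mathbb I[j\in S]\big]$, so that $\sum_jc_j=g(p_k)$. The rule $v\mapsto S\cap R$ shows that $g_R(p_k)\ge\sum_{j\in R}c_j$. Thus buyer $k$ contributes $\mathbb E[g_R(p_k)]\ge S_{k-1}g(p_k)$. $\square$

Sections 3 and 4 use only that $g$ is continuous, concave and nondecreasing, with $g(0)=0<g(1)$. In particular, they apply to one item with any value distribution of finite positive mean. Concavity and $\sum_kS_{k-1}p_k\le1$ give
$$0\le V\le\sum_kg(S_{k-1}p_k)\le \mathsf{LP}(n).\tag{1}$$
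The constant rate $1/n$ gives $V=\beta_n\mathsf{LP}(n)$. Throughout, we write $q=1-1/n$.

## 3 A 0.552-Competitive Rule

Our first rule maximizes a weighted geometric mean of the buyer's value, the probability of a sale, and the probability of no sale. Let $c=9/10$ and define
$$\sigma_k(t)=1-\frac{ck\,t}{k+1},\qquad h(k,t)=1-\Big(\frac{1-ct}{\sigma_{k-1}(t)}\Big)^2\in(0,1).$$

**Rule 1.** With $h=h(k,t)$, choose $p\in(0,1)$ to maximize
$$\tfrac{15}{16}\,h\ln g(p)+\tfrac1{16}\,h\ln p+(1-h)\ln(1-p).$$

**Theorem 3.1.** *Rule 1 satisfies $\mathbb E[V]\ge0.552\,\mathsf{LP}(n)$ for all $n\ge1$.*

We start from the optimality condition familiar from log-optimal portfolios [5]. Move from the maximizer $p$ toward any $p'\in[0,1]$, use $g((1-s)p+sp')\ge(1-s)g(p)+sg(p')$, and differentiate at $s=0$. This gives
$$\frac{15h}{16}\cdot\frac{g(p')}{g(p)}+\frac h{16}\cdot\frac{p'}p+(1-h)\frac{1-p'}{1-p}\le1.\tag{2}$$

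Write $h_k=h(k,t_k)$. For $k\le n$, let $P_k=h_k\prod_{l<k}(1-h_l)$ and $Q_k=q^{k-1}/n$. Let $P_{n+1}=\prod_{l\le n}(1-h_l)$ and $Q_{n+1}=q^n$. The quantities
$$A=\sum_{k=1}^n\mathbb E\sqrt{P_kQ_k},\qquad B=\mathbb E\sqrt{P_{n+1}Q_{n+1}}$$
depend on $n$ but not on the market.

**Lemma 3.2.** *For $n\ge2$,*
$$\frac{15}{16}\,A^2\,\frac{\mathsf{LP}(n)}{\mathbb E[V]}+\Big(\frac A4+B\Big)^2\le1 .$$

*Proof.* Let $T_k=q^k\prod_{l\le k}(1-h_l)/S_k$, so $T_0=1$. Apply (2) to buyer $k$ with $p'=1/n$ and multiply by $T_{k-1}$. The third term becomes $T_k$ and the right side becomes $T_{k-1}$. Summing over $k$ gives
$$\frac{15}{16}\mathsf{LP}(n)\sum_{k=1}^n\frac{P_kQ_k}{S_{k-1}g(p_k)}+\Big[\sum_{k=1}^n\frac{P_kQ_k/16}{S_{k-1}p_k}+\frac{P_{n+1}Q_{n+1}}{S_n}\Big]\le1 .$$
The denominators add up to $V$ in the first sum and to $1$ in the bracket. Take expectations and apply the Cauchy–Schwarz inequality $\mathbb E\sum_k x_k^2/y_k\ge(\mathbb E\sum_k x_k)^2/\mathbb E\sum_k y_k$ to each part. $\square$

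The weights $h$ are chosen so that the products in $A$ and $B$ have exact expectations.

**Lemma 3.3.** *If $s_1<\dots<s_k$ are the order statistics of $k$ uniform points in $[0,t]$, then $\mathbb E\prod_{l\le k}\sqrt{1-h(l,s_l)}=\sigma_k(t)$.*

*Proof.* The case $k=0$ is trivial. Given $s_k$, the other points are uniform in $[0,s_k]$. By induction, the conditional expectation is $\sigma_{k-1}(s_k)\sqrt{1-h(k,s_k)}=1-cs_k$. Finally, $\mathbb E[s_k]=kt/(k+1)$. $\square$

*Proof of Theorem 3.1.* For $n=1$, take $p'=1$ in (2). Since $1/p\ge g(1)/g(p)$, we get $g(p_1)\ge h_1g(1)$, and $\mathbb E[h_1]=0.63$.

For $n\ge2$, Lemma 3.3 gives
$$A=\sum_{k=1}^n\sqrt{Q_k}\;\mathbb E\sqrt{\sigma_{k-1}(t_k)^2-(1-ct_k)^2},\qquad B=q^{n/2}\Big(1-\frac{cn}{n+1}\Big).\tag{3}$$
Appendix B derives the following bounds on $A$ and $B$ from (3). The last row then follows from Lemma 3.2.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7–23 | $\ge24$ |
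|---|---|---|---|---|---|---|---|
| $A\ge$ | 0.712 | 0.720 | 0.727 | 0.732 | 0.737 | 0.740 | 0.745 |
| $B\ge$ | 0.200 | 0.176 | 0.157 | 0.143 | 0.132 | 0.080 | 0.060 |
| $\mathbb E[V]/\mathsf{LP}(n)\ge$ | 0.554 | 0.556 | 0.559 | 0.562 | 0.565 | 0.552 | 0.553 |

$\square$

## 4 A Rule with Loss $O(1/n^2)$

### 4.1 Description

The natural estimate of $1/n$ at the $k$-th arrival is $t_k/k$. Using it as the rate is too costly, because if $g$ has a kink at $1/n$, the loss is linear in the estimation error. We instead estimate how many future buyers a sale would exclude, and let $g$ determine the rate.

Let $Y\ge1$ be an absolute constant, fixed in the proof of Lemma 4.2. Define
$$X(k,t)=\max\Big\{Y,\ \min\Big\{\frac35\cdot\frac{k(1-t)}t,\ \frac{6k}{\sqrt t}\Big\}\Big\}.$$

**Rule 2.** Choose the largest $p$ that maximizes $g(p)(1-p)^{X(k,t)}$.

Here $k(1-t)/t$ estimates the number of remaining buyers. The factor $3/5$ is below $1-1/e$, which makes harmful overpricing rare. It is above $1/2$, which makes the gains from low prices late in the horizon pay for underpricing earlier. The term $6k/\sqrt t$ stops the seller from overreacting to the first few arrivals.

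**Theorem 4.1.** *Rule 2 satisfies $\mathbb E[V]\ge(\beta_n-C_0/n^2)\,\mathsf{LP}(n)$ for all $n\ge 1$, where $C_0$ is an absolute constant.*

### 4.2 Analysis

By increasing $C_0$, we may assume that $n$ exceeds any given absolute constant. Write $X_k=X(k,t_k)$ and define
$$a_k=\frac{q^{k-1}}{n\beta_n},\qquad r_k=\frac1{a_k}\sum_{l=k+1}^na_l=q+q^2+\dots+q^{n-k}.$$
Then $\sum_ka_k=1$, and for large $n$,
$$\frac1{en}\le a_k\le\frac2n,\qquad a_kr_k\le1,\qquad 0.62(n-k)\le r_k\le n-k.\tag{4}$$
For the lower bound on $r_k$, note that the average of $q,\dots,q^{n-k}$ is at least the average of $q,\dots,q^{n-1}$. The latter equals $1-q^{n-1}$ and tends to $1-1/e$.

The analysis rests on two functions of $y\ge0$ that do not depend on the market:
$$G(y)=\sum_{k=1}^na_k(y-r_k)\Pr[X_k\le y],\qquad L(y)=\sum_{k=1}^na_k(y-r_k)\Pr[X_k>y].$$
The first measures the gain from rates above $1/n$. The second measures the loss from rates below $1/n$.

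**Lemma 4.2.** *If $Y$ is large enough, then $G(y)\ge0$ for $0\le y\le0.45n$.*

**Lemma 4.3.** *For large $n$, we have $L(y)\le O(1/n)$ uniformly over $y\ge0.4n$.*

*Proof of Theorem 4.1.* We first extend both lemmas to all $y\ge0$. We have $G(y)+L(y)=y-\bar r$, where $\bar r=\sum_ka_kr_k$ satisfies
$$\frac{\bar r}{n}\to\int_0^1\frac{e^{-s}-e^{-1}}{1-e^{-1}}\,\mathrm ds=\frac{e-2}{e-1}=0.418\ldots$$
So for large $n$, Lemma 4.2 gives $L(y)\le0$ when $y\le0.4n$, and Lemma 4.3 gives $G(y)\ge0$ when $y\ge0.45n$.

Next, let $u(z)=\ln g(1-e^{-z})$ for $z>0$. This function is concave, nondecreasing and bounded above. Let $u'$ be its right derivative. Put $z_*=-\ln q$ and $z_k=-\ln(1-p_k)$. Then $z_k$ is the largest maximizer of $u(z)-X_kz$. Hence $u'(z)\ge X_k$ for $z<z_k$, and $u'(z)<X_k$ for $z>z_k$.

By the definition of $a_k$,
$$\frac V{\beta_n\mathsf{LP}(n)}=\sum_ka_k\exp\Big(u(z_k)-u(z_*)-\sum_{l<k}(z_l-z_*)\Big).$$
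Apply Jensen's inequality with the weights $a_k$ and exchange the two sums:
$$\ln\frac V{\beta_n\mathsf{LP}(n)}\ \ge\ \sum_ka_k\big(u(z_k)-u(z_*)-r_k(z_k-z_*)\big)=\sum_ka_k\int_{z_*}^{z_k}(u'(z)-r_k)\,\mathrm dz .$$
Up to endpoints, a point $z>z_*$ lies in the $k$-th range of integration exactly when $X_k\le u'(z)$. A point $z<z_*$ lies in it, with a negative sign, exactly when $X_k>u'(z)$. Therefore
$$\mathbb E\Big[\ln\frac V{\beta_n\mathsf{LP}(n)}\Big]\ \ge\ \int_{z_*}^\infty G(u'(z))\,\mathrm dz-\int_0^{z_*}L(u'(z))\,\mathrm dz\ \ge\ -z_*\cdot O(1/n).$$
Expectation and integration can be exchanged here. Above $z_*$ the integrand is bounded and vanishes once $u'(z)<Y$. Below $z_*$ the integrand is at least $-n$.

Since $z_*=O(1/n)$, Jensen's inequality gives $\mathbb E[V]\ge e^{-O(1/n^2)}\beta_n\mathsf{LP}(n)$. $\square$

*Proof of Lemma 4.2.* If $y<Y$, then $G(y)=0$. Assume $Y\le y\le0.45n$ and put $\lambda=5y/3\le0.75n$. The event $X_k\le y$ is the union of
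$$E_k=\Big\{t_k\ge\frac k{k+\lambda}\Big\}\qquad\text{and}\qquad E'_k=\Big\{t_k\ge\frac{36k^2}{y^2}\Big\}.$$
Let $\varepsilon_k=\big|\Pr[E_k]-\mathbb I[n-k<\lambda]\big|$. Using $a_kr_k\le1$, we obtain
$$G(y)\ \ge\sum_{k:\,n-k<\lambda}a_k(y-r_k)\ -\ \sum_k\Pr[E'_k]\ -\ \sum_ka_k|y-r_k|\,\varepsilon_k.\tag{5}$$
We bound the three sums in turn. The implied constants do not depend on $Y$.

*First sum.* Let $J=\lceil\lambda\rceil-1$. Since $a_{n-i}$ increases with $i$,
$$\sum_{j=0}^Ja_{n-j}r_{n-j}=\sum_{i=0}^J(J-i)\,a_{n-i}\le\frac J2\sum_{i=0}^Ja_{n-i}.$$
By (4), the first sum is therefore at least
$$\Big(y-\frac\lambda2\Big)\frac{\lambda}{en}=\frac{5y^2}{18en}\ge\frac{y^2}{10n}.$$

*Second sum.* Let $\kappa=y^2/(36n)$, so that $E_k'$ is the event $nt_k\ge k^2/\kappa$. Since $\mathbb E[(nt_k)^2]\le k(k+1)\le2k^2$, Markov's inequality gives $\Pr[E'_k]\le2\kappa^2/k^2$. Hence
$$\sum_k\Pr[E'_k]\le\int_0^\infty\min\{1,2\kappa^2/x^2\}\,\mathrm dx=2\sqrt2\,\kappa\le\frac{y^2}{12n}.$$

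*Third sum.* Write $j=n-k$. Let $Z$ count the arrivals after time $k/(k+\lambda)$, so that $E_k=\{Z>j\}$. The variable $Z$ is binomial, with
$$\mathbb E[Z]-j=\frac{k(\lambda-j)}{k+\lambda},\qquad \mathrm{Var}[Z]=\frac{n\lambda k}{(k+\lambda)^2}.$$
Thus $\varepsilon_k\le\Pr\big[\,|Z-\mathbb EZ|\ge|j-\mathbb EZ|\,\big]$. The fourth central moment of a binomial variable is at most $3\,\mathrm{Var}[Z]^2+\mathrm{Var}[Z]$. So for $j\ne\lambda$,
$$\varepsilon_k\le\frac{3n^2\lambda^2/k^2+n\lambda(k+\lambda)^2/k^3}{(j-\lambda)^4}\le\frac{7n^2\lambda^2}{k^2(j-\lambda)^4},$$
where we used $(k+\lambda)^2\le2k^2+2\lambda^2\le4n\lambda k$. There are two ranges of $k$.

- If $k\ge n/10$, then $\varepsilon_k\le\min\{1,700\lambda^2/(j-\lambda)^4\}$ and $|y-r_k|\le\lambda+|j-\lambda|$. Splitting at $|j-\lambda|=\sqrt\lambda$ shows that the products $|y-r_k|\varepsilon_k$ add up to $O(\lambda^{3/2})$.
- If $k<n/10$, then $j-\lambda\ge0.15n$ and $|y-r_k|\le n$. The products add up to $\sum_kO(\lambda^2/(k^2n))=O(\lambda)$.

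As $a_k\le2/n$, the third sum is $O(y^{3/2}/n)$.

Now (5) gives $nG(y)\ge y^2/60-O(y^{3/2})$. This is nonnegative for $y\ge Y$ if $Y$ is a large enough constant. $\square$

*Proof of Lemma 4.3.* Assume $0.4n>Y$. Only indices with $r_k<y$ contribute positively to $L(y)$, and each contributes at most $\ell_k=(2y/n)\Pr[X_k>y]$. If $X_k>y$, then at least $k$ buyers arrive before time $36k^2/y^2$. Therefore
$$\ell_k\le\frac{2y}n\binom nk\Big(\frac{36k^2}{y^2}\Big)^k\le\frac{2y}n\Big(\frac{100\,nk}{y^2}\Big)^k.$$
The right side decreases in $y$. We distinguish three cases.

- If $y\ge15n$, then $\ell_k\le30\,(k/(2n))^k\le30\,(k/n)\,2^{-k}$ for every $k$. These bounds add up to $O(1/n)$.
- If $k\le n/1250$, then $y\ge0.4n$ gives $\ell_k\le(625k/n)^k\le(625k/n)\,2^{1-k}$. These bounds also add up to $O(1/n)$.
- Suppose that $y<15n$, $k>n/1250$ and $r_k<y$. If $t_k\ge k/(1.01n)$, then by (4),
$$\frac35\cdot\frac{k(1-t_k)}{t_k}\le0.6(n-k)+0.006n\le\max\{0.62(n-k),\,0.4n\}\le y .$$
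So $X_k>y$ requires a binomial variable of mean $k/1.01$ to reach $k$. By the Chernoff bound, $\ell_k\le30e^{-\Omega(n)}$.

Summing over $k$ proves the lemma. $\square$

Theorem 1.1 follows by using Rule 1 when the estimate $k/t$ is below a random cutoff, and Rule 2 otherwise. The details are in Appendix C.

## 5 Separation from Known Demand

We now prove Theorem 1.2. The hard market superposes two copies of the partition construction of [11], one for demand $n$ and one for demand $N=60n^2$. The two demands call for different treatments of the first buyer, and her arrival time does not fully distinguish them.

**The market.** A buyer has a uniformly random type $a\in[K]$. We let $K\to\infty$ with $n$ fixed, and $o(1)$ refers to this limit. Let $\mathcal S$ be the family of subsets of $[K]$ of size $n$ or $N$. The items are all tuples $\omega=(\omega_S)_{S\in\mathcal S}$ with $\omega_S\in S$. Let $\mu$ be the uniform probability measure on the items, and let $I_{S,a}=\{\omega:\omega_S=a\}$. Type $a$ has the XOS valuation
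$$v_a(T)=\max_{S\in\mathcal S:\,a\in S}\ w_{|S|}\cdot\mu(T\cap I_{S,a}),\qquad w_n=1,\quad w_N=10n .$$

Under demand $m\in\{n,N\}$, the types are distinct with probability $1-o(1)$. They then form a set $S\in\mathcal S$, and the blocks $I_{S,a}$ partition the items. Hence $\mathsf{OFF}(m)\ge w_m-o(1)$.

When a buyer of type $a$ receives a bundle $T$, fix a set $S$ attaining $v_a(T)$. We say that the sale has *kind* $m=|S|$ and *size* $x=\mu(T\cap I_{S,a})$. It yields welfare $w_mx$ and removes items of measure at least $x$.

**Lemma 5.1.** *Let $R$ be the set of unsold items. The next sale, if it has kind $m$, has size at most $\mu(R)/m+\Delta$, where $\Delta\ge0$ depends only on $R$ and the buyer's type, and $\mathbb E[\Delta\mid R]\le\sqrt{N/K}$.*

*Proof.* Let $d_S=\max_{a\in S}\mu(R\cap I_{S,a})-\mu(R)/|S|\ge0$, with the maximum attained at $a(S)$. The functions $\mathbb I[\omega_S=a(S)]-1/|S|$ are orthogonal in $L^2(\mu)$ and have norm at most $1$. Their inner products with the indicator of $R$ are the numbers $d_S$. Bessel's inequality gives $\sum_Sd_S^2\le1$.

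For a buyer of type $a$, take $\Delta=\max_{S\ni a}d_S$. Then $\mathbb E[\Delta^2\mid R]\le\sum_S(|S|/K)\,d_S^2\le N/K$. $\square$

**Claim 5.2.** *Suppose that $j$ buyers remain and the unsold items have measure $\rho$. For every online algorithm:*

1. *the expected future welfare from sales of kind $m$ is at most $w_m\rho\,(1-(1-1/m)^j)+o(1)$;*
2. *if $j\le n$, the total expected future welfare is at most $\rho\,(1-q^j)+o(1)$.*

*Proof.* We use induction on $j$. For $b\in[0,1]$, the expression $x+(\rho-x)b$ is nondecreasing in $x$. Taking $b=1-(1-1/m)^{j-1}$ and applying Lemma 5.1 proves the first part.

The same step handles sales of kind $n$ in the second part. A sale of kind $N$ yields at most $w_N\rho/N=\rho/(6n)$, up to the error $w_N\Delta$. This is at most the permitted increment $\rho\,q^{j-1}/n\ge\rho/(en)$. $\square$

*Proof of Theorem 1.2.* If the first buyer's sale has kind $n$ and size $x$, put $\xi=nx\in[0,1]$. Otherwise put $\xi=0$. The function $\bar\xi(t)=\mathbb E[\xi\mid t_1=t]$ does not depend on the demand. We write $\mathbb E_m$ for expectation under demand $m$.

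Under demand $N$, all sales of kind $n$ together yield at most $1$. Applying the first part of Claim 5.2 after the first buyer gives
$$\frac{\mathsf{ALG}(N)}{w_N}\le\beta_N\Big(1-\frac{\mathbb E_N[\xi]}n\Big)+\frac1{10n}+o(1).\tag{6}$$

Under demand $n$, we apply the second part after the first buyer. Up to $o(1)$, a first sale of kind $n$ leads to welfare at most $\beta_n-(1-\xi)q^{n-1}/n$. Any other first decision leads to at most $\beta_n-q^{n-1}/n+1/(6n)$. Since $q^{n-1}\ge1/e>1/6+1/5$,
$$\mathsf{ALG}(n)\le\beta_n-\frac{\mathbb E_n[1-\xi]}{5n}+o(1).\tag{7}$$

If $\mathbb E_N[\xi]\ge1/3$, then (6) bounds the ratio at demand $N$ by $\beta_N-1/(10n)+o(1)$, which suffices.

Otherwise $\mathbb E_N[1-\xi]>2/3$. Under demand $N$, the density of $t_1$ is at most $N$, and $\Pr[t_1>2/N]\le e^{-2}<1/6$. Hence
$$\int_0^{2/N}(1-\bar\xi(t))\,\mathrm dt\ge\frac1{2N}.$$
Under demand $n$, the density of $t_1$ on $[0,2/N]$ is at least $0.9n$, so $\mathbb E_n[1-\xi]\ge0.45\,n/N$. By (7), the ratio at demand $n$ is at most $\beta_n-0.0015/n^2+o(1)$.

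All error terms are uniform over algorithms, so a large enough $K$ proves the theorem. $\square$

## 6 Open Questions and Future Work

We have shown that unknown demand costs $\Theta(1/n^2)$ in XOS auctions. The main remaining question is whether $1-1/e$ is achievable for all demands in all XOS markets. We conjecture that it is. By Lemma 2.1, it would suffice to find, for each concave $g$, a rate rule with $\mathbb E[V]\ge(1-1/e)\,n\,g(1/n)$ for all $n$.

Several extensions are also open. With many copies of each item, known demand allows ratios above $1-1/e$, and one can ask whether the loss is still of order $1/n^2$. Our prices change after every arrival, and we do not know how few changes suffice. Finally, we have not considered non-identical buyers or access to $\mathcal F$ only through samples.

## References

[1] Adamczyk, M., Włodarczyk, M.: Random order contention resolution schemes. In: FOCS (2018)

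[2] Alaei, S.: Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. In: FOCS (2011)

[3] Alijani, R., Banerjee, S., Gollapudi, S., Munagala, K., Wang, K.: Predict and match: Prophet inequalities with uncertain supply. Proc. ACM Meas. Anal. Comput. Syst. **4**(1) (2020)

[4] Allaart, P.C.: Prophet inequalities for i.i.d. random variables with random arrival times. Sequential Analysis **26**(4) (2007)

[5] Bell, R., Cover, T.M.: Game-theoretic optimal portfolios. Management Science **34**(6) (1988)

[6] Brualdi, R.A.: Comments on bases in dependence structures. Bull. Austral. Math. Soc. **1** (1969)

[7] Bruss, F.T., Samuels, S.M.: A unified approach to a class of optimal selection problems with an unknown number of options. Annals of Probability **15**(2) (1987)

[8] Chawla, S., Dang, T., Huang, Z., Wang, Y.: Multi-unit combinatorial prophet inequalities. arXiv:2505.16054 (2025)

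[9] Correa, J.R., Foncea, P., Hoeksma, R., Oosterwijk, T., Vredeveld, T.: Posted price mechanisms and optimal threshold strategies for random arrivals. Math. Oper. Res. **46**(4) (2021)

[10] Ehsani, S., Hajiaghayi, M., Kesselheim, T., Singla, S.: Prophet secretary for combinatorial auctions and matroids. In: SODA (2018)

[11] Esfandiari, H., Hajiaghayi, M.: Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$ and a 0.6767 guarantee for i.i.d. weights. arXiv:2611.06891 (2026)

[12] Feldman, M., Gravin, N., Lucier, B.: Combinatorial auctions via posted prices. In: SODA (2015)

[13] Giambartolomei, G., Mallmann-Trenn, F., Saona, R.: IID prophet inequality with random horizon: Going beyond increasing hazard rates. arXiv:2407.11752 (2024)

[14] Gravin, N., Li, H., Wang, Z.: Optimal posted pricing with unknown demand under uniform arrivals. Manuscript

[15] Hajiaghayi, M., Kleinberg, R., Sandholm, T.: Automated online mechanism design and prophet inequalities. In: AAAI (2007)

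[16] Kershaw, D.: Some extensions of W. Gautschi's inequalities for the gamma function. Math. Comp. **41** (1983)

[17] Kleinberg, R., Weinberg, S.M.: Matroid prophet inequalities. In: STOC (2012)

[18] Lee, E., Singla, S.: Optimal online contention resolution schemes via ex-ante prophet inequalities. In: ESA (2018)

[19] Marinkovic, J., Soto, J.A., Verdugo, V.: Online combinatorial assignment in independence systems. arXiv:2311.00890 (2023)

## A Proof of Lemma 2.1 for Matroids

Let $\mathcal M$ be the matroid and $U$ the set of elements served so far. For a single-buyer rule, let $x(e)$ be the probability that the buyer has element $e$ and is served. Define $g_U(p)$ as the largest expected served value subject to $x\in p\cdot\mathcal P(\mathcal M/U)$, where $\mathcal P$ denotes the independence polytope. Put $g=g_\emptyset$.

As before, $g$ is concave and nondecreasing, and $\mathsf{OFF}(n)\le ng(1/n)$. An optimal rule serves the highest values at each element, so it posts one price per element.

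Let $U'$ be the served set after one more buyer is offered rate $p$. It suffices to show that
$$\mathbb E[g_{U'}(p')]\ge(1-p)\,g_U(p')\qquad\text{for all }p'.\tag{8}$$
Indeed, iterating (8) with $p'=p_k$ shows that buyer $k$ contributes at least $S_{k-1}g(p_k)$.

Write the optimal vectors for $p$ and $p'$ as $x=p\,\mathbb E[\mathbf 1_J]$ and $x'=p'\,\mathbb E[\mathbf 1_I]$. Here $I$ and $J$ are random independent sets of $\mathcal M/U$, drawn independently of each other. Let $\bar w(f)$ be the mean value of a buyer served at element $f$ by the optimal rule for $p'$. Then $g_U(p')=p'\,\mathbb E[\bar w(I)]$.

Brualdi's theorem [6] states that for any bases $B_1,B_2$ there is a bijection $\psi:B_2\to B_1$, fixing $B_1\cap B_2$, such that $B_1-\psi(e)+e$ is a basis for every $e\in B_2$. Apply it to bases extending $I$ and $J$. For each $e\in J$, the set $I-\psi(e)$ is then independent in $\mathcal M/(U+e)$.

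If $e$ is served, the vector $p'\,\mathbb E[\mathbf 1_{I-\psi(e)}\mid e\in J]$ is therefore feasible at rate $p'$. It is coordinatewise at most $x'$, so it can be implemented by randomly thinning the rule for $x'$, which preserves $\bar w$. Element $e$ is served with probability $p\Pr[e\in J]$. Since $\psi$ is injective, the expected loss is at most
$$p\,p'\;\mathbb E\Big[\sum_{e\in J:\,\psi(e)\in I}\bar w(\psi(e))\Big]\le p\,p'\,\mathbb E[\bar w(I)]=p\,g_U(p').$$
This proves (8). $\square$

## B Estimates for Theorem 3.1

### B.1 Preparation

The bounds on $B$ follow directly from (3). For the last two columns, note that $q^{n/2}$ increases with $n$. It exceeds $0.583$ at $n=7$ and $0.6$ at $n=24$.

To bound $A$, let $\varphi(x)=\Gamma(x+\frac12)/\Gamma(x)$ and $\rho_k=\varphi(k)/\sqrt k$. We have $\varphi(x)\varphi(x+\frac12)=x$, and Kershaw's inequality [16] gives $\varphi(x)^2\ge x-\frac14$ for $x\ge1$. Since $t_k$ has the $\mathrm{Beta}(k,n-k+1)$ distribution,
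$$\mathbb E\sqrt{t_k}=\frac{\varphi(k)\,\varphi(n+\frac32)}{n+1},\qquad \mathbb E\sqrt{t_k(1-t_k)}=\frac{\varphi(k)\,\varphi(n-k+1)}{n+1}.$$

With $\alpha=c(2-1/k)\in[0,2]$, we have
$$\sigma_{k-1}(t)^2-(1-ct)^2=\frac ck\big((2-\alpha)\,t+\alpha\,t(1-t)\big).$$
Convexity of the Euclidean norm gives $(\mathbb E\sqrt{W_1+W_2})^2\ge(\mathbb E\sqrt{W_1})^2+(\mathbb E\sqrt{W_2})^2$ for $W_1,W_2\ge0$. So the square of the $k$-th expectation in (3) is at least
$$\frac{c\rho_k^2}{(n+1)^2}\Big((2-\alpha)\big(n+\tfrac54\big)+\alpha\big(n-k+\tfrac34\big)\Big)=\frac{2c\rho_k^2}{(n+1)^2}\Big(n+\frac54-ck+\frac c{4k}\Big).$$
Consequently,
$$A\ \ge\ \frac{\sqrt{1.8}}{(n+1)\sqrt n}\sum_{k=1}^n\rho_k\,q^{(k-1)/2}\sqrt{n+1.25-0.9k+\frac{0.225}k}.\tag{9}$$

### B.2 Small $n$

We evaluate (9) using $\rho_1=\sqrt\pi/2$ and $\rho_{k+1}=\rho_k(k+\frac12)/\sqrt{k(k+1)}$. For $n=2,\dots,8$, its right side, truncated to four decimals, equals
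$$0.7124,\quad0.7202,\quad0.7271,\quad0.7326,\quad0.7371,\quad0.7407,\quad0.7438 .$$
For $9\le n\le23$ it exceeds $0.74$.

### B.3 Large $n\ge24$

Put $s_k=(k-\frac12)/n$. From $-\ln q\le\frac1n+\frac1{2n(n-1)}$ we get $q^{k-1}\ge e^{-s_k}$. Also,
$$n+1.25-0.9k=n\,(1-0.9s_k+0.8/n).$$
Define $F_0(s)=e^{-s/2}$ and $F_1(s)=e^{-s/2}\sqrt{1-0.9s}$, and let $m_i=\frac1n\sum_k\rho_kF_i(s_k)$. Drop the term $0.225/k$ in (9) and use convexity of the norm again:
$$A^2\ge1.8\Big(\frac n{n+1}\Big)^2\Big(m_1^2+\frac{0.8}n\,m_0^2\Big).$$

On $[0,1]$ we have $F_i\le1$ and $F_i''\le2$. Moreover, $\rho_k\ge\sqrt{1-1/(4k)}\ge1-1/(7k)$. The error bound for the midpoint rule then gives
$$m_i\ \ge\ \int_0^1F_i(s)\,\mathrm ds-\frac1{12n^2}-\frac1{7n}\sum_{k=1}^n\frac1k\ \ge\ \int_0^1F_i(s)\,\mathrm ds-0.023 .$$
The integrals are $0.7869\ldots$ for $F_0$ and $0.5854\ldots$ for $F_1$. Hence
$$A^2\ge1.8\Big(\frac n{n+1}\Big)^2\Big(0.562^2+\frac{0.8}n\cdot0.763^2\Big).$$
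The right side increases with $n$. At $n=24$ it exceeds $0.556>0.745^2$. $\square$

## C Deferred Proofs

### C.1 Proof of Theorem 1.1

For an integer $D$, consider the rule that follows Rule 1 when $k\le Dt$ and Rule 2 otherwise.

If $D\ge6n$, the probability that it ever follows Rule 2 is at most
$$\sum_k\binom nk\Big(\frac kD\Big)^k\le\sum_{k\ge1}\Big(\frac{en}D\Big)^k\le\frac{6n}D .$$
If it ever follows Rule 1, then $t_k\ge k/D$ for some $k$, so one of the $D$ intervals $[\frac{l-1}D,\frac lD)$ contains no arrival. This has probability at most $De^{-n/D}$. By (1) and Theorems 3.1 and 4.1,
$$\frac{\mathbb E[V]}{\mathsf{LP}(n)}\ge0.552-\frac{6n}D\qquad\text{and}\qquad\frac{\mathbb E[V]}{\mathsf{LP}(n)}\ge\beta_n-\frac{C_0}{n^2}-De^{-n/D}.\tag{10}$$

Choose $D_1$ so large that, for every $D\ge D_1$, the first bound is at least $0.551$ when $n\le\sqrt D$ and the second is at least $0.551$ when $n\ge D^2$. Put $D_{i+1}=D_i^4$. Our policy draws $D$ uniformly from $D_1,\dots,D_{1000}$.

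The intervals $(\sqrt{D_i},D_i^2)$ are disjoint, so each $n$ lies in at most one of them. Thus the ratio is at least $0.999\cdot0.551>0.55$. The second bound in (10) shows that it is also at least $\beta_n-C/n^2$ for an absolute constant $C\ge C_0$. Lemma 2.1 completes the proof. $\square$

### C.2 Proof of Corollary 1.3

We have $q^n\le e^{-1-1/(2n)}\le e^{-1}(1-\frac1{4n})$. Hence $\beta_n-C/n^2\ge1-1/e$ for $n\ge n_0=\lceil4eC\rceil$. Theorem 1.2 with $n\to\infty$ gives the matching upper bound. This proves the first case.

For the second case, use Rule 2 alone. Theorem 4.1 covers $n\ge n_0$. In a $\delta$-sparse market, giving a buyer all items $j$ with $v(\{j\})>0$ is feasible at rate $\delta$, so $g(\delta)=g(1)$. Rule 2 therefore chooses $p_k\le\delta$. Comparing its objective with that of rate $\delta$ gives $g(p_k)\ge g(1)(1-\delta)^{X_k}$. As $\mathsf{LP}(n)\le ng(1)$,
$$\frac{\mathbb E[V]}{\mathsf{LP}(n)}\ge\frac1n\sum_{k=1}^n\mathbb E\big[(1-\delta)^{n+X_k}\big].$$
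The right side does not depend on the market and tends to $1$ as $\delta\to0$. So some absolute $\delta>0$ makes it at least $1-1/e$ for all $n<n_0$.

For the upper bound, take the market of Section 5 with only the sets of size $n$. Replace each buyer's valuation by zero with probability $1-\delta$, which makes the market $\delta$-sparse. Let the demand be $\lceil n/\delta\rceil$, and let $Z$ count the nonzero buyers.

As $K\to\infty$, the prophet obtains at least $\mathbb E[\min\{Z,n\}]/n-o(1)$. By the first part of Claim 5.2, an online algorithm obtains at most $\mathbb E[1-q^Z]+o(1)$, even if it is told in advance which buyers are nonzero. As $n\to\infty$, we have $Z/n\to1$ in probability, and the ratio of these two bounds tends to $1-1/e$. $\square$
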